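# The Price of Individual Fairness in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-in-hindsight (FH) requires that no individual be treated much worse than a similar individual was treated in the past. Gupta and Kamble showed that FH permits learning when there are finitely many types of individuals and finitely many candidate utility models. We remove both restrictions and determine what FH costs. For every totally bounded metric space of individuals, and every rate at which conservative decisions reveal information, we characterize the minimax regret up to logarithmic factors. We do this both for concave utilities and for arbitrary Lipschitz utilities. A consequence is that FH is often free. For randomized approvals in which only approved applicants reveal their outcomes, FH has the same minimax regret, up to logarithms and on every metric space, as individual fairness imposed separately in each period. Finally, we show that if decisions can be offered as lotteries, no informational assumption is needed. Every Lipschitz utility can then be learned from bandit feedback under FH, at the best rate known without any fairness constraint. Without lotteries, regret in that problem is linear.

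## 1. Introduction

An algorithm that sets loans, prices or salaries also sets precedents. Individual fairness (Dwork et al., 2012) asks that the decisions for two people differ by no more than the distance between them. Gupta and Kamble (2021) adapted this principle to decisions made over time. Their notion, *fairness-in-hindsight* (FH), lets decisions become more favorable, but makes every past decision a lower bound for similar people in the future. An overly generous decision is therefore permanent.

They showed that learning survives this constraint when the contexts and the candidate utility models form finite sets. If a decision $x$ reveals information at rate $x^M$, their algorithm CaFE has regret $\tilde O(T^{M/(M+1)})$. The hidden constant depends on the number of models and on how well separated they are, and they leave infinite model classes open. Yet a similarity metric matters most when no two individuals are identical, and a principal rarely holds a short list of possible worlds. We therefore ask: *with a rich population and no parametric model, how much regret is caused by having to honor precedents?*

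**Example 1.** *A bank approves each applicant with a probability $x$, and observes repayment only if it approves. Suppose all applicants are alike and the mean profit per loan is $\pm\gamma$. A cautious bank approves with probability $\epsilon$ until it knows the sign, which takes about $1/(\epsilon\gamma^2)$ periods. For the worst $\gamma$ and the best $\epsilon$, its regret is of order $T^{2/3}$. A bank that ignores precedents achieves $\sqrt T$.*

We show that this gap can be closed, for every population. More generally, we give a formula for the minimax FH regret in terms of the packing numbers of the population and the rate at which decisions reveal information. For a population of dimension $d$ (with $d=0$ for a finite set), the results are as follows, up to logarithmic factors.

| Setting | Regret under FH | Status |
|---|---|---|
| Concave utility, information rate $x^M$ | $T^{1-1/\max\{2,\,M+1,\,M+d\}}$ | Optimal |
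| Special case: randomized approvals | $T^{\max\{1/2,\;d/(d+1)\}}$ | Optimal |
| Lipschitz utility, information rate $x^M$ | $T^{1-1/(M+\max\{2,d\})}$ | Optimal |
| Lipschitz utility, bandit feedback, lotteries | $T^{(d+2)/(d+3)}$ | Equals the best known unconstrained rate |

For concave utilities and $M\le1$, the lower bound also applies to a principal who must be fair within each period but may disregard the past. In this range, precedents cost only logarithmic factors. For $M>1$ they can cost a power of $T$.

Our algorithm, *Fair Escalation*, rests on two ideas. First, a decision-rule can be too low, which is a temporary mistake, or too high, which is a permanent one. We show that the two mistakes can be traded at any desired exchange rate, even though the fairness constraints couple all individuals. Second, exploration should grow in small steps that are each justified by the previous one.

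**Example 2.** *The bank in Example 1 first lends to everyone with probability $\epsilon$. It uses the outcomes to rule out some applicants and extends more probability to the rest. It then repeats this with doubling probabilities. Each round doubles the exposure to a permanent mistake, but it also doubles the data available for avoiding the next one.*

Section 2 discusses the modeling choices and Section 3 reviews earlier work. Section 4 sets up the model. Section 5 contains the upper bounds, the lower bounds and the result for lotteries. Section 6 concludes.

## 2. Motivation and Discussion

Under FH, whatever is learned must be learned before the corresponding commitment is made. Gupta and Kamble capture this with a function $L(x)$, the smallest divergence between two candidate models at decision $x$. For a continuum of models, that quantity is typically zero. We instead let $L(x)$ be the precision with which one observation at decision $x$ estimates marginal utility. This covers several common situations.

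1. **Approvals.** The decision $x$ is a probability of approval, as in the randomized classifiers of Dwork et al. (2012). A profit in $[-1,1]$ is earned and observed only upon approval. Here $L(x)=x$.
2. **Amounts.** The utility has mean $x\,u(c)$ and second moment at most $x^{2-M}$, where $u$ is an unknown function of the individual $c$. Here $L(x)=x^M$. Both lower-bound instances of Gupta and Kamble have this form.
3. **Revealed outcomes.** The utility is a known, possibly nonlinear, function of the decision and a hidden attribute such as the ability to repay. The attribute comes to light with probability $L(x)$.

**The issue of the baseline.** The best individually fair rule may earn less than the best unfair rule. That loss has nothing to do with time. To isolate the cost of precedents, we measure regret against the best fair rule. We then compare FH policies with policies that use a fair rule in each period but can change it freely.

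## 3. Related Literature

The closest works are Gupta and Kamble (2021), discussed above, and Salem, Gupta and Kamble (2021). The latter obtain $\tilde O(\sqrt T)$ regret under a generalization of FH. They consider finitely many groups and bandit feedback, with smooth convex costs that satisfy the Polyak–Łojasiewicz inequality. We allow a continuum of individuals and assume no smoothness or curvature, under different assumptions on feedback.

With a single context, FH says that decisions are monotone. Chen (2021) and Jia, Li and Ravi (2021) show that under bandit feedback the minimax regret is then linear for Lipschitz utilities and $\tilde\Theta(T^{3/4})$ for unimodal ones. Jia, Li and Ravi (2022) treat parametric families. Chen asks whether monotonicity can be incorporated into contextual bandits.

Without temporal constraints, Cesa-Bianchi et al. (2017) study regret against Lipschitz rules for adversarial sequences. They attain the optimal full-information rate $T^{(d-1)/d}$ for $d\ge2$, and the rate $T^{(d+2)/(d+3)}$ under bandit feedback. Xue et al. (2026) find the minimax regret of two-armed linear contextual bandits with Lipschitz fairness in each period. The feedback in the approval problem is known as apple tasting (Helmbold et al., 2000).

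We borrow several tools:

- the lattice view of constrained optimization (Topkis, 1978) and Lipschitz extension (McShane, 1934);
- chaining (Dudley, 1967) and self-normalized exponential inequalities (e.g., Delyon, 2009);
- the passage to a Bayesian problem by minimax duality (e.g., Bubeck et al., 2015);
- exploration distributions that cover every nearly optimal rule (e.g., Agarwal et al., 2014).

Our lower bound combines the threshold argument of Gupta and Kamble with Assouad's method. The main new ingredients are Lemmas 2 and 4 and the escalation scheme.

## 4. Static and Dynamic Models

**The static model.** Contexts lie in a totally bounded metric space $(\mathcal C,d_{\mathcal C})$ and are drawn from a distribution $\mathcal D$. Decisions lie in $[0,1]$, and higher decisions are more favorable. Fix a Lipschitz constant $K$ and write $\rho=Kd_{\mathcal C}$. A set is *$r$-separated* if its points are at pairwise $\rho$-distance at least $r$. Let $N(r)$ be the largest size of such a set.

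A rule $\phi:\mathcal C\to[0,1]$ is *fair* if $|\phi(c)-\phi(c')|\le\rho(c,c')$ for all $c,c'$. The mean utility $\bar u(x,c)$ is $1$-Lipschitz in $x$. It may depend on $c$ in any measurable way. The benchmark is
$$U^*=\sup_{\phi\text{ fair}}\mathbb E_{\mathcal D}\,\bar u(\phi(c),c).$$

**The dynamic model.** Contexts $c_1,\dots,c_T$ are i.i.d. from $\mathcal D$, and the horizon $T\ge2$ is known. A policy, which may be randomized, sees $c_t$ and chooses $x_t$. It then receives feedback whose law depends only on $(x_t,c_t)$. Its regret is $TU^*-\mathbb E\sum_t\bar u(x_t,c_t)$.

**Definition 1** (Gupta and Kamble, 2021). A policy is *fair-in-hindsight* (FH) if it always satisfies $x_t\ge x_{t'}-\rho(c_t,c_{t'})$ for all $t'\le t$.

**Definition 2.** A policy is *per-period fair* (PF) if $x_t=\phi_t(c_t)$, where $\phi_t$ is a fair rule chosen before $c_t$ is seen.

**Discretization.** Let $\epsilon=2^{-J}$ with $J\ge1$. Let $Z$ be a maximal $\epsilon$-separated set, and let $\pi$ map each context to a nearest point of $Z$. Let $\mathcal H$ be the convex set of fair rules on $Z$, and let $\Phi\subset\mathcal H$ consist of those with values in $\epsilon^2\mathbb Z$. Both sets are *lattices*: they are closed under the pointwise maximum $\vee$ and minimum $\wedge$.

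A functional $F(\phi)=\sum_zF_z(\phi(z))$ is called *separable*. It satisfies
$$F(\phi\vee\phi')+F(\phi\wedge\phi')=F(\phi)+F(\phi').\tag{1}$$

To *deploy* $h\in\mathcal H$ is to use the rule
$$\bar h(c)=\min\Big\{1,\ \epsilon+\max_{z\in Z}\,[h(z)-\rho(c,z)]\Big\}.$$

**Lemma 1.** *Let $h\in\mathcal H$.*

1. *Some $\phi\in\Phi$ satisfies $h\le\phi\le h+2\epsilon$.*
2. *The rule $\bar h$ is fair, and $h(\pi c)\le\bar h(c)\le h(\pi c)+2\epsilon$.*
3. *A policy that deploys a nondecreasing sequence from $\mathcal H$ is both FH and PF.*

*Proof.* For the first claim, round $\epsilon+(1-\epsilon)h$ up to a multiple of $\epsilon^2$. The values at distinct points of $Z$ then differ by at most $(1-\epsilon)\rho+\epsilon^2\le\rho$. The second claim follows from $\rho(c,\pi c)\le\epsilon$ and the triangle inequality. For the third, $\bar h_t(c_t)\ge\bar h_{t'}(c_t)\ge\bar h_{t'}(c_{t'})-\rho(c_t,c_{t'})$. ∎

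Throughout, $C$ denotes an absolute constant that may change from line to line.

## 5. Dynamic Model with Learning

Fix a known nondecreasing function $L:(0,1]\to(0,1]$. Sections 5.1 and 5.2 use the following assumption.

**Assumption 1.** After a decision $x>0$ for context $c$, the feedback provides a random function $S:[0,1]\to\mathbb R$ such that
$$\mathbb E[S(y)\mid x,c]=\partial_y\bar u(y,c)\ \text{ for almost every }y,\qquad \mathbb E\big[\|S\|_\infty^2\mid x,c\big]\le 1/L(x).$$

For approvals and amounts, $S$ is the constant function equal to the realized utility divided by $x$. For revealed outcomes, $S$ is the realized marginal utility divided by $L(x)$ when the attribute is revealed, and zero otherwise.

The *general class* consists of all instances that satisfy Assumption 1, with any $\mathcal D$. The *concave class* consists of those in which every $\bar u(\cdot,c)$ is concave. Define
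$$G_{\rm conc}(\epsilon)=\frac1\epsilon\sup_{\epsilon\le x\le r\le1}\frac{x\,r\,N(r)}{L(x)},\qquad G_{\rm gen}(\epsilon)=\frac1\epsilon\sup_{\epsilon\le r\le1}\frac{r^2N(r)}{L(\epsilon)}.$$
Both functions are nonincreasing, and $1/\epsilon\le G_{\rm conc}(\epsilon)\le G_{\rm gen}(\epsilon)$. With $G$ the function for the class under consideration, let
$$\Psi(T)=\min\Big\{T,\ \inf_{0<\epsilon\le1}\big[\epsilon T+G(\epsilon)\big]\Big\}.$$
We show that $\Psi(T)$ is the minimax regret under FH, up to logarithms. Substituting $N(r)\asymp r^{-d}$ and $L(x)=x^M$ gives the first three rows of the table.

### 5.1 Learning under FH

**Theorem 1.** *For each of the two classes, there is a policy that is both FH and PF and has regret at most $C\,\Psi(T)\log^5T$ on every instance of the class. The policy uses knowledge of $\mathcal D$. If $L(x)\le x$ for all $x$, as for approvals, it does not need this knowledge.*

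We begin with the trade between the two kinds of mistakes. In the next lemma, $F$ plays the role of an estimated utility and $\theta$ that of the unknown optimal rule. The measure $\nu$ bounds the estimation error on the set where two rules disagree. Undershooting has price $a$ and overshooting has price $b$. The total cost is governed by the *smaller* price.

**Lemma 2.** *Let $\mathcal L$ be a finite lattice of functions on $Z$. Let $F$ be separable, let $\nu$ be a measure on $Z$, and let $a,b>0$. There is a distribution $Q$ on $\mathcal L$ such that, for every $\theta\in\mathcal L$,*
$$\mathbb E_{\phi\sim Q}\Big[a\big(F(\theta)-F(\theta\wedge\phi)+\nu(\phi<\theta)\big)+b\big(F(\theta)-F(\theta\vee\phi)+\nu(\phi>\theta)\big)\Big]\le\min\{a,b\}\Big(1+\big|\log\tfrac ab\big|\Big)\nu(Z).$$

*Proof.* By the minimax theorem, it suffices to find a suitable $Q$ when $\theta$ is drawn, independently of $\phi$, from a given distribution $P$.

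For $\alpha\in(0,1)$, let $q_\alpha(z)=\max\{y:P(\theta(z)\ge y)\ge\alpha\}$. This function is nonincreasing in $\alpha$. It belongs to $\mathcal L$, because it is the maximum, over all sets $E$ with $P(E)\ge\alpha$, of the pointwise minimum of $E$. Let $\phi=q_\alpha$, where $\alpha$ has distribution function
$$\Gamma(m)=\frac{am}{am+b(1-m)}.$$
If $P(\theta(z)\ge y)=m$, then $\phi(z)\ge y$ has probability $\Gamma(m)$.

On $\mathcal L$, the functional $F$ is a constant plus a linear combination of indicators $\mathbb 1\{\phi(z)\ge y\}$. Each indicator contributes to the terms involving $F$ a multiple of
$$a\,m\,(1-\Gamma(m))-b\,(1-m)\,\Gamma(m)=0.$$
So those terms vanish in expectation.

For each $z$, the variable $\theta(z)$ has the law of $q_{\alpha'}(z)$ with $\alpha'$ uniform. The event $q_\alpha(z)<q_{\alpha'}(z)$ implies $\alpha>\alpha'$, and symmetrically for the reverse inequality. Hence
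$$a\,\mathbb P(\phi(z)<\theta(z))+b\,\mathbb P(\phi(z)>\theta(z))\le\int_0^1\big[a(1-\Gamma(m))+b\,\Gamma(m)\big]dm=\int_0^1\frac{ab\;dm}{am+b(1-m)}.$$
With $t=\max\{a/b,b/a\}$, the last integral equals $\min\{a,b\}\,\frac{t\log t}{t-1}$, read as $a$ when $t=1$. This is at most $\min\{a,b\}(1+\log t)$. ∎

**A stage.** Write $G=G(\epsilon)$ and $r_i=2^{-i}$ for $0\le i\le J$. Define the separable functional
$$V(h)=\mathbb E_{\mathcal D}\,\bar u(h(\pi c),c).$$
A stage has a floor $f\in\mathcal H$, a ceiling $g\in\Phi$ with $g\ge f$, and parameters $\delta,p\in[\epsilon,1]$. It uses one rule $x(\cdot)\ge\epsilon$ for $n=\lceil G/\delta\rceil$ periods. We require numbers $\kappa_i>0$ such that, for all $i$ and $c$,
$$\kappa_iN(r_i)\le\epsilon G,\qquad \frac{\min\{r_i,g(\pi c)\}^2}{L(x(c))}\le\frac{\kappa_i}p.\tag{2}$$
Put $\lambda=\max\{\delta,\epsilon/p\}$ and $\omega(c)=9\lambda p\sum_i\min\{r_i,g(\pi c)\}^2/\kappa_i$. From the data of the stage, compute
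$$\hat V(\phi)=\frac1n\sum_{t}\int_0^{\phi(\pi c_t)}S_t(y)\,dy,$$
$$\nu(E)=\frac1n\sum_t\mathbb 1\{\pi c_t\in E\}\,\omega(c_t)\|S_t\|_\infty^2+2\,\mathbb E_{\mathcal D}\Big[\mathbb 1\{\pi c\in E\}\frac{\omega(c)}{L(x(c))}\Big].\tag{3}$$
The *output* of the stage is a draw $\phi$ from the distribution of Lemma 2, with $\mathcal L=\{\phi\in\Phi:f\le\phi\le g\}$, $F=\hat V$, $a=1/\delta$ and $b=p/\epsilon$.

**Lemma 3.** *For every $\theta\in\mathcal L$, the output $\phi$ satisfies*
$$\mathbb E\Big[\frac1\delta\big(V(\theta)-V(\theta\wedge\phi)\big)+\frac p\epsilon\big(V(\theta)-V(\theta\vee\phi)\big)\Big]\le CJ^2.$$
*If $\kappa_i\ge r_i$ for all $i$, this remains true when $\mathcal D$ in (3) is replaced by the empirical distribution of the contexts in the stage.*

*Proof.* We construct a random variable $\Xi$ with $\mathbb E\,\Xi\le CJ^2\min\{\delta,\epsilon/p\}$ such that, for all $\psi'\le\psi$ in $\mathcal L$,
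$$\big|(\hat V-V)(\psi)-(\hat V-V)(\psi')\big|\le\nu(\psi>\psi')+\Xi.\tag{4}$$
This suffices. Apply (4) to the pairs $\theta\wedge\phi\le\theta$ and $\theta\le\theta\vee\phi$, and use Lemma 2. Since $a,b\in[1,1/\epsilon]$, the expectation in the lemma is at most
$$\frac{(1+J)\,\mathbb E\,\nu(Z)}\lambda+(a+b)\,\mathbb E\,\Xi.$$
By (2), $\mathbb E\,\nu(Z)\le27(J+1)\lambda$. Also $a+b\le2/\min\{\delta,\epsilon/p\}$. So both terms are at most $CJ^2$.

*Chaining.* Let $\chi(z,y)=\mathbb 1\{\psi'(z)<y\le\psi(z)\}$. For each $0\le i<J$, fix a partition of $Z$ into at most $N(r_i)$ cells of diameter at most $2r_i$. Define $\chi_i$ like $\chi$, with two changes. Replace $\psi$ by its minimum over the cell, rounded down to a multiple of $r_i$. Replace $\psi'$ by its maximum over the cell, rounded up. Put $\chi_{-1}=0$ and $\chi_J=\chi$.

Then $\chi_i\le\chi$ and $\int(\chi-\chi_i)(z,y)\,dy\le6r_i$. We have $\chi=\sum_{i=0}^J\Delta_i$, where the increments $\Delta_i=\chi_i-\chi_{i-1}$ satisfy
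$$D_i(z):=\int|\Delta_i(z,y)|\,dy\le18\min\{r_i,g(z)\}\,\mathbb 1\{\psi(z)>\psi'(z)\}.\tag{5}$$
Each $\chi_i$ has at most $(4^J+1)^{2N(r_i)}$ possible values. So $\pm\Delta_i$ has at most $e^{9JN(r_i)}$ possible values.

*One scale.* Let $\eta_i=\lambda p/(36\kappa_i)$. For one value of $\pm\Delta_i$, put
$$\zeta_t=\pm\eta_i\int\Delta_i(\pi c_t,y)S_t(y)\,dy,\qquad v_t=\frac{\eta_i^2D_i(\pi c_t)^2}{L(x(c_t))}\ge\mathbb E[\zeta_t^2\mid c_t].$$
The inequality $e^{\zeta-\zeta^2}\le1+\zeta+\zeta^2$ holds for all real $\zeta$. It shows that
$$X=\sum_t\big(\zeta_t-\mathbb E\zeta_t-\zeta_t^2-2\,\mathbb Ev_t\big)$$
satisfies $\mathbb Ee^X\le1$. Let $X_i$ be the maximum of $X$ over all values of $\pm\Delta_i$. By Jensen's inequality, $\mathbb EX_i\le9JN(r_i)$.

Divide the inequality $X\le X_i$ by $n\eta_i$, sum over $i$, and use (5). This gives (4) with $\Xi=\sum_iX_i/(n\eta_i)$. By (2),
$$\mathbb E\,\Xi\le\sum_i\frac{CJ\,\kappa_iN(r_i)}{n\lambda p}\le\frac{CJ^2\epsilon\delta}{\lambda p}=CJ^2\min\{\delta,\epsilon/p\}.$$

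*Unknown $\mathcal D$.* If $\kappa_i\ge r_i$, then $m_t=\mathbb E[\zeta_t\mid c_t]$ satisfies $|m_t|\le18r_i\eta_i\le1/2$. Hence
$$\mathbb E[e^{\zeta_t-\zeta_t^2}\mid c_t]\le1+m_t+v_t\le(1+m_t)e^{2v_t}.$$
So $\mathbb Ee^X\le1$ still holds with $v_t$ in place of $\mathbb Ev_t$. The rest of the proof is unchanged. ∎

> **Algorithm 1: Fair Escalation**
>
> Let $f_1\equiv\epsilon$ and $\delta_k=2^{-k}$. Let $p_0=\epsilon$ and $p_j=2^{j-1}\epsilon$ for $1\le j\le J$, so that $\sum_jp_j=1$. For epochs $k=1,\dots,J$:
>
> **Concave class.** Set $g_0\equiv1$. For $j=0,\dots,J-1$, run a stage with floor $f_k$, ceiling $g_j$ and parameters $(\delta_k,p_j)$, deploying
> $$h_j=f_k+\sum_{i\le j}p_i(g_i-f_k).$$
> Let $g_{j+1}$ be its output. At the end of the epoch, set $f_{k+1}=h_J=\sum_{j=0}^Jp_jg_j$.
>
> **General class.** Run one stage with floor $f_k$, ceiling $1$ and parameters $(\delta_k,1)$, deploying $f_k$. Let $f_{k+1}$ be its output.
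>
> After epoch $J$, deploy $f_{J+1}$. Stop whenever the horizon is reached.

Within an epoch the ceilings $g_j$ fall, while the deployed decisions $h_j$ rise.

**Proof of Theorem 1.** If $\Psi(T)\ge T/4$, any constant rule suffices. Otherwise, round a nearly optimal $\epsilon$ up to a power of two. This gives $\epsilon T+G(\epsilon)\le4\Psi(T)$ and $1\le J\le\log_2T$. The deployed functions are convex combinations of members of $\mathcal H$ and are nondecreasing in time. So the policy is FH and PF by Lemma 1.

**Part A: The stages satisfy (2).** For the general class, take $\kappa_i=r_i^2/L(\epsilon)$ and use $x(c)\ge\epsilon$.

For the concave class, take $\kappa_i=r_i\sup_{\epsilon\le x\le r_i}x/L(x)$. The first inequality in (2) follows from the definition of $G$. In stage $j$, Lemma 1 gives $x(c)\ge\max\{\epsilon,\,p_jg_j(\pi c)\}$. If $x(c)\ge r_i$, the left side of the second inequality is at most $r_i^2/L(r_i)\le\kappa_i$. Otherwise it is at most $r_i\,x(c)/(p_jL(x(c)))\le\kappa_i/p_j$.

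In both cases $L(\epsilon)\le\epsilon$ implies $\kappa_i\ge r_i$, and then $\mathcal D$ is not needed.

**Part B: Permanent mistakes stay small.** Let $\theta_k$ maximize $V$ over $\{\phi\in\Phi:\phi\ge f_k\}$, and let $e_k=U^*-V(\theta_k)$. Thus $e_k$ measures the damage done by precedents so far. Lemma 1 gives $e_1\le4\epsilon$.

For $g\in\Phi$ with $g\ge f_k$, define the undershoot and overshoot
$$A(g)=V(\theta_k)-V(\theta_k\wedge g)\ge0,\qquad B(g)=V(\theta_k)-V(\theta_k\vee g)\ge0.$$
By (1),
$$U^*-V(g)=e_k+A(g)+B(g).\tag{6}$$

For the general class, Lemma 3 with $\theta=\theta_k$ gives $\mathbb EA(f_{k+1})\le CJ^2\delta_k$ and $\mathbb EB(f_{k+1})\le CJ^2\epsilon$. The rule $\theta_k\vee f_{k+1}$ remains available, so $e_{k+1}\le e_k+B(f_{k+1})$. Hence $\mathbb E[U^*-V(f_{k+1})]\le C(J^3\epsilon+J^2\delta_k)$.

For the concave class, apply Lemma 3 to stage $j$, conditionally on the past, with $\theta=\theta_k\wedge g_j$. Since $g_{j+1}\le g_j$, we have $\theta\wedge g_{j+1}=\theta_k\wedge g_{j+1}$. Using (1),
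$$V(\theta)-V(\theta\wedge g_{j+1})=A(g_{j+1})-A(g_j),$$
$$V(\theta)-V(\theta\vee g_{j+1})=V(\theta_k\wedge g_{j+1})-V(g_{j+1})=B(g_{j+1}).$$
Summing over $j<m$ and using $A(g_0)=0$, we get
$$\frac{\mathbb EA(g_m)}{\delta_k}+\sum_{j<m}\frac{p_j}\epsilon\,\mathbb EB(g_{j+1})\le CJ^3\qquad(1\le m\le J).$$
All terms are nonnegative. Also $p_{j+1}\le2p_j$ and $p_0B(g_0)\le\epsilon$. Therefore
$$\mathbb EA(g_j)\le CJ^3\delta_k\ \text{ for all }j,\qquad\sum_{j=0}^Jp_j\,\mathbb EB(g_j)\le CJ^3\epsilon.\tag{7}$$

The function $\sum_jp_j(\theta_k\vee g_j)$ belongs to $\mathcal H$ and lies above $f_{k+1}$. By concavity, its value is at least $V(\theta_k)-\sum_jp_jB(g_j)$. Rounding it up into $\Phi$ gives
$$e_{k+1}\le e_k+\sum_jp_jB(g_j)+2\epsilon.$$
Hence $\mathbb Ee_k\le CJ^4\epsilon$ for all $k$. Concavity, (6) and (7) now give
$$\mathbb E[U^*-V(h)]\le C(J^4\epsilon+J^3\delta_k)\tag{8}$$
for $h=f_{k+1}$. Since $\delta_{k-1}=2\delta_k$ and $U^*-V(f_1)\le1$, (8) also holds for $h=f_k$. Finally, $h_j=(1-\sum_{i\le j}p_i)f_k+\sum_{i\le j}p_ig_i$, so the same three facts give (8) for every $h_j$.

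**Part C: Summing the regret.** For both classes, (8) holds for every function deployed in epoch $k$. It also holds, with $\delta_J=\epsilon$, after the last epoch. Deployment changes the value by at most $2\epsilon$. Epoch $k$ lasts at most $2JG/\delta_k$ periods. So the regret is at most $C(J^4\epsilon T+J^5G)$. ∎

**Remark.** Given $\hat V$ and $\nu$, the output of a stage can be computed by a linear program of size polynomial in $|Z|/\epsilon$. Encode a rule by the indicators $\mathbb 1\{\phi(z)\ge y\}$. The lattice $\mathcal L$ is then described by fixed coordinates and by inequalities between pairs of coordinates. Thresholding a fractional solution of these constraints at a uniform level yields a random member of $\mathcal L$ with that mean. The payoff in Lemma 2 is affine in each player's vector.

### 5.2 Lower bounds on regret

**Theorem 2.** *Let $T$ exceed an absolute constant. The following statements hold even for policies that know $\mathcal D$.*

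1. *For each of the two classes, every FH policy has regret at least $\Psi(T)/(C\sqrt{\log T})$ on some instance.*
2. *For the concave class, if $x/L(x)$ is nondecreasing, the same bound holds for every PF policy.*

*The instances for the concave class have utilities linear in $x$. When $L(x)=x$, they are approval problems.*

We hide an independent sign at each of many separated contexts. With linear utilities, a profitable context could pull its neighbors upward and make their signs irrelevant. We prevent this by tying each context to an unprofitable anchor.

*Proof.* Let $\Lambda=C_1\log T$ for a large absolute constant $C_1$, and assume $T\ge\Lambda$. Let $\epsilon$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $G(\epsilon)>\epsilon T/\Lambda$. It exists because $G(\epsilon)\ge1/\epsilon$. Either $\epsilon=1$ or $G(2\epsilon)\le2\epsilon T/\Lambda$. In both cases,
$$\Psi(T)\le4\epsilon T,\qquad\frac{\epsilon T}\Lambda\ge\frac12,\qquad r'N(r')\le\frac{2\epsilon T}\Lambda\ \text{ for }2\epsilon\le r'\le1.\tag{9}$$
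It suffices to prove a lower bound of $\epsilon T/(C\sqrt\Lambda)$. Parts A–C treat the concave class and Part D treats the general class.

*The instances.* Choose $\epsilon\le x_0\le r\le1$ with $x_0rN(r)/L(x_0)>\epsilon^2T/\Lambda$. If $x/L(x)$ is nondecreasing, take $x_0=r$. Fix an $r$-separated set of size
$$N'=\Big\lceil\frac{\epsilon^2T\,L(x_0)}{\Lambda\,r\,x_0}\Big\rceil\le N(r).$$
By (9), $rN'\le3\epsilon T/\Lambda$.

Suppose $N'\ge2$, and let $z^\circ$ be a nearest neighbor of $z$ in this set. Color the points red or blue at random. Call $z$ a *test point* if $z$ is red and $z^\circ$ is blue, and call $z^\circ$ its *anchor*. Fix a coloring with $m\ge N'/4$ test points. Put $b_z=\min\{1,\rho(z,z^\circ)\}\ge r$. The distribution $\mathcal D$ picks a test point uniformly, and returns either that point or its anchor with equal probability.

If $N'=1$, use one test point with all the mass, $b_z=1$ and no anchor. In either case, each test point has probability $q$, where $1/2\le qm\le1$.

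Let $\gamma=\epsilon/(10x_0\sqrt\Lambda)$. Draw independent uniform signs $\sigma_z$. Set $u(z)=\gamma\sigma_z$ at test points and $u=-1$ at anchors, and let $\bar u(x,c)=x\,u(c)$.

For the feedback, let $Y\in\{\pm1\}$ have mean $u(c)$, and let $I$ be an independent Bernoulli variable with mean $L(x)$. The principal sees $S\equiv IY/L(x)$ and earns $xS$. Nothing is seen at $x=0$. Flipping $\sigma_z$ changes one observation at $z$ by a Kullback–Leibler (KL) divergence of at most $3\gamma^2L(x)$. Since $q\le4/N'$,
$$qT\gamma^2L(x_0)\le\frac r{25x_0}.\tag{10}$$

**Part A: Regret splits across test points.** Consider the rule equal to $b_z$ at test points with $\sigma_z=+1$, and to zero on the rest of the separated set. It is fair on that set by the choice of nearest neighbors, so it extends to a fair rule on $\mathcal C$.

Let $\ell_z$ be the sum, over arrivals of $z$, of $(r-x_t)_+$ if $\sigma_z=+1$ and of $x_t$ if $\sigma_z=-1$. Let $o_t=(x_t-b_z)_+$ when $c_t$ is a test point $z$, and $o_t=0$ otherwise. Comparing with the rule above and using $2\gamma\le1$, we get
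$$\text{Regret}\ge\gamma\Big(\sum_z\mathbb E\ell_z-\Upsilon\Big),\qquad\Upsilon=\mathbb E\sum_to_t-2\,\mathbb E\sum_{t:\,c_t\text{ is an anchor}}x_t.\tag{11}$$
For a PF policy, $\phi_t(z^\circ)\ge(\phi_t(z)-b_z)_+$, so $\Upsilon\le0$.

For an FH policy, fix $y\in(0,1)$. Split the anchors into at most $\min\{m,N(y/4)\}$ groups of diameter at most $y/2$. Suppose $o_t>y$ at a test point anchored in some group. Then FH forces a decision above $y/2$ at every later arrival of an anchor in that group. These anchors arrive at the same rate as the test points attached to them. Hence
$$\mathbb E\,\#\{t:o_t>y\}\le\min\{m,N(y/4)\}+\mathbb E\,\#\{t:c_t\text{ is an anchor},\ x_t>y/2\}.$$
Integrate over $y$, and use (9) for $y\ge8\epsilon$. This gives
$$\Upsilon\le8\epsilon m+\frac{8\epsilon T\log T}\Lambda\le(24+8\log T)\frac{\epsilon T}\Lambda.\tag{12}$$

**Part B: An FH policy must wait or risk a permanent mistake.** Let $\tau=x_0/2$ and $t_0=\lfloor Tx_0/(2r)\rfloor$. By (9), $t_0\ge Tx_0/(4r)$. Fix a test point $z$ and all the other signs, and write $\mathbb P_\pm$ for the laws under $\sigma_z=\pm1$.

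Let $E$ be the event that $z$ receives a decision above $\tau$ in the first $t_0$ periods. Stop the process just before the feedback from the first such decision, or at time $t_0$ if there is none. By (10), the KL divergence between the stopped laws is at most $3qt_0\gamma^2L(x_0)\le3/50$. Pinsker's inequality gives $\mathbb P_-(E)+\mathbb P_+(E^c)\ge1/2$.

Let $n^>$ and $n^\le$ count the arrivals of $z$ with decisions above $\tau$ and at most $\tau$, respectively. Then
$$\mathbb E_-n^>\ge\frac{qT}2\,\mathbb P_-(E),\qquad\mathbb E_+n^\le\ge qt_0\,\mathbb P_+(E^c)-1.\tag{13}$$
The first bound holds because, on $E$, FH keeps the decisions for $z$ above $\tau$ after time $t_0\le T/2$. For the second, count the arrivals of $z$ up to time $t_0$ that are not preceded by a decision above $\tau$ at $z$. Their expected number is at least $qt_0\mathbb P_+(E^c)$, and at most one of them receives a decision above $\tau$.

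We have $\ell_z\ge\tau n^>$ under $\mathbb P_-$ and $\ell_z\ge(r/2)n^\le$ under $\mathbb P_+$. Averaging over the signs gives $\mathbb E\ell_z\ge qTx_0/32-r/4$. By (11) and (12), for large enough $C_1$,
$$\text{Regret}\ge\gamma\Big(\frac{Tx_0}{64}-(25+8\log T)\frac{\epsilon T}\Lambda\Big)\ge\frac{\gamma Tx_0}{128}=\frac{\epsilon T}{1280\sqrt\Lambda}.$$

**Part C: A PF policy cannot buy information more cheaply.** Now $x_0=r$. The monotonicity of $L(x)$ and of $x/L(x)$ gives $L(x)\le L(r)(1+x/r)$.

Suppose $\mathbb E_-\ell_z<qTr/8$. By (10), the KL divergence of $\mathbb P_-$ from $\mathbb P_+$ over the whole horizon is at most
$$3\gamma^2L(r)\big(qT+\mathbb E_-\ell_z/r\big)\le0.14.$$
The statistic $W=\frac1T\sum_t\min\{\phi_t(z)/r,1\}$ lies in $[0,1]$ and has $\mathbb E_-W<1/8$. By Pinsker's inequality, $\mathbb E_+W\le1/2$. Hence $\mathbb E_+\ell_z=qTr(1-\mathbb E_+W)\ge qTr/2$.

So in every case $\mathbb E\ell_z\ge qTr/16$. By (11), the regret is at least $\gamma Tr/32=\epsilon T/(320\sqrt\Lambda)$.

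**Part D: General utilities.** Choose $r\in[\epsilon,1]$ with $r^2N(r)/L(\epsilon)>\epsilon^2T/\Lambda$. Let $\mathcal D$ be uniform on an $r$-separated set of size
$$m=\Big\lceil\frac{\epsilon^2TL(\epsilon)}{\Lambda r^2}\Big\rceil\le\frac{2T}\Lambda.$$
Put $\gamma=\epsilon/(10r\sqrt\Lambda)$ and $k(x)=\max\{0,\min\{x,r-x\}\}$. With $I$ as before and $Y$ of mean $\gamma\sigma_z$, let
$$\bar u(x,z)=\tfrac12\big[\gamma\sigma_z\min\{x,r\}-k(x)\big],\qquad S(y)=\tfrac12\Big[\frac{IY}{L(x)}\mathbb 1\{y<r\}-k'(y)\Big].$$
The realized utility is $\int_0^xS(y)\,dy$, and Assumption 1 holds.

An optimal decision at $z$ is $r$ if $\sigma_z=+1$ and $0$ otherwise. These decisions form a fair rule, so regret is a sum of nonnegative pointwise losses. Take $\tau=\epsilon/2$. Under $\mathbb P_+$, a decision at most $\tau$ loses at least $\gamma r/4$. Under $\mathbb P_-$, so does a decision above $\tau$.

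Repeat Part B with $t_0=\lfloor T/2\rfloor$ and $q=1/m$. The stopped divergence is at most $3qt_0\gamma^2L(\epsilon)\le3/200$. By (13), the regret is at least
$$\frac{\gamma r}8\Big(\frac{t_0}2-m\Big)\ge\frac{\epsilon T}{C\sqrt\Lambda}.\qquad∎$$

**Corollary 1 (When FH is free).** *Consider the approval problem, or the concave class with $x/L(x)$ nondecreasing, or the general class with $L$ constant. On every totally bounded metric space, and for $T$ above an absolute constant, the minimax regrets of FH policies and of PF policies are within a factor $C\log^6T$ of each other.*

*Proof.* Combine Theorems 1 and 2. When $L$ is constant, $G_{\rm gen}=G_{\rm conc}$. ∎

**Remark.** The condition on $L$ cannot be dropped. Take one context, linear utility and $L(x)=x^M$ with $M>1$. Theorem 2 forces FH regret of order $T^{M/(M+1)}/\sqrt{\log T}$. A PF policy can randomize between the decisions $0$ and $1$. As a function of the probability $x$ of choosing $1$, its information rate is $x$, so Theorem 1 gives it regret $\tilde O(\sqrt T)$.

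### 5.3 Learning under FH with lotteries

We now drop Assumption 1. The principal sees only a realized utility $U_t\in[0,1]$ with mean $\bar u(x_t,c_t)$, and does not know $\mathcal D$. Under Definition 1, regret is then linear even with one context (Chen, 2021).

Dwork et al. (2012) impose fairness on the distributions of decisions that people are offered. We do the same here. The policy offers a distribution $\mu_t$ on $[0,1]$, and $x_t$ is drawn from it.

**Definition 3.** A lottery policy is *fair-in-hindsight* if it always satisfies
$$\mu_t\big([\,y-\rho(c_t,c_{t'}),\infty)\big)\ge\mu_{t'}\big([\,y,\infty)\big)\quad\text{for all }y\text{ and all }t'\le t.$$

For point masses this is Definition 1. In general it constrains the offers rather than the realized decisions. It implies Definition 1 for the means of the lotteries and for each of their quantiles.

**Theorem 3.** *There is a fair-in-hindsight lottery policy whose regret on every instance is at most*
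$$C\log^4T\ \inf_{0<\epsilon\le1}\big[\epsilon T+N(\epsilon)/\epsilon^2\big].$$

In dimension $d$ this is $\tilde O(T^{(d+2)/(d+3)})$. For a finite set of contexts it is $\tilde O(T^{2/3})$, and this exponent is optimal even without fairness constraints (Kleinberg, 2004).

The default decision of the policy is the pointwise minimum of all rules that might still be optimal. This default never overshoots. However, it is assembled from as many as $|Z|$ different rules, and their errors could add up. The next lemma shows that they accumulate only logarithmically.

**Lemma 4.** *Let $\mathcal L$ be a finite lattice of functions on $Z$, and let $V$ be separable. Put $R=\max_{\mathcal L}V-V$ and $W(\phi)=\sum_zw_z(\phi(z))$, where $w_z\ge0$. Suppose $\theta_1,\dots,\theta_m\in\mathcal L$ satisfy*
$$V(\phi)-V(\theta_l)\le2\sum_{z:\,\phi(z)\ne\theta_l(z)}\big[w_z(\phi(z))+w_z(\theta_l(z))\big]\quad\text{for all }\phi\in\mathcal L.\tag{14}$$
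*Suppose also that $W\le\delta+\beta R$ on $\mathcal L$, where $\beta=1/(8(1+\log m))$. Then $R(\theta_1\wedge\dots\wedge\theta_m)\le12(1+\log m)\,\delta$.*

*Proof.* Let $q_1\le\dots\le q_m$ be the pointwise order statistics of $\theta_1,\dots,\theta_m$. They belong to $\mathcal L$, as in Lemma 2. Write $R_i=R(q_i)$ and $W_i=W(q_i)$. Let $\bar R_i$ and $\bar W_i$ be the averages of the first $i$ terms, and let $R^*$ and $W^*$ be the maxima of these averages. Then $W^*\le\delta+\beta R^*$.

Sorting pointwise preserves sums of separable functionals. Averaging (14) over $l$, with $\phi$ a maximizer of $V$, therefore gives $\bar R_m\le2\delta+2W^*$.

Now fix $i\ge2$ and sum (14) over $l$ with $\phi=\theta_l\vee q_i$. At each $z$, this substitution raises the $i-1$ smallest values to $q_i(z)$ and leaves the others unchanged. So
$$\sum_{j<i}(R_j-R_i)\le2\sum_{j<i}(W_j+W_i).$$
Consequently,
$$\bar R_{i-1}-\bar R_i=\frac{\bar R_{i-1}-R_i}i\le\frac{2(\bar W_{i-1}+W_i)}i=2(\bar W_i-\bar W_{i-1})+\frac{4\bar W_{i-1}}i.$$
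Summing from any index up to $m$ gives
$$R^*\le2\delta+4(1+\log m)W^*\le6(1+\log m)\,\delta+R^*/2.$$
Finally, $R(q_1)=\bar R_1\le R^*$. ∎

To describe the policy, let $\langle y\rangle$ denote $y$ rounded down to a multiple of $\epsilon$. An *arm* is a pair $(z,y)$ with $z\in Z$ and $y\in\epsilon\mathbb Z\cap[0,1]$. There are $H=|Z|(1+1/\epsilon)$ arms. A rule $\phi\in\Phi$ *uses* the arms $(z,\langle\phi(z)\rangle)$. A function on arms defines a separable functional by summing over the arms used. We denote that functional by the corresponding capital letter. For a distribution $Q$ on rules, let $Q(z,y)$ be the probability that arm $(z,y)$ is used. Set
$$\beta=\frac1{8(1+\log|Z|)},\quad\iota=\log(3HJT),\quad\delta_k=2^{-k},\quad p_k=\frac\epsilon{2\delta_k},\quad n_k=\Big\lceil\frac{740\,\iota H}{\beta\epsilon\delta_k}\Big\rceil.$$
Note that $\sum_{k=1}^Jp_k<1$.

> **Algorithm 2: Fair Escalation with Lotteries**
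>
> Let $f_1\equiv0$ and $\hat V_0\equiv0$. For epochs $k=1,\dots,J$, with $\mathcal L_k=\{\phi\in\Phi:\phi\ge f_k\}$:
>
> 1. **Design.** Choose a distribution $Q_k$ on $\mathcal L_k$ that maximizes $\mathbb E_Q\hat V_{k-1}+\frac{\delta_k}H\sum\log Q(z,y)$. The sum is over the arms used by some rule in $\mathcal L_k$.
> 2. **Play.** In each of $n_k$ periods, draw a rule from $Q_i$ with probability $p_i$, for each $i\le k$. With the remaining probability take $f_k$. Deploy the resulting rule.
> 3. **Estimate.** For each of these arms, sum $U_t$ over the periods of the epoch in which $\pi c_t=z$ and the rule was drawn from $Q_k$ and uses $(z,y)$. Divide by $n_kp_kQ_k(z,y)$ to get $\hat v_k(z,y)$. With $\hat P(z)$ the fraction of periods in which $\pi c_t=z$, put
> $$w_k(z,y)=8\delta_k\hat P(z)+\frac{10\,\iota}{n_k\delta_kp_kQ_k(z,y)}.$$
> 4. **Raise the floor.** Call $\theta$ *plausible* if it maximizes $V'$ over $\mathcal L_k$ for some $v'$ with $|v'-\hat v_k|\le w_k$. Let $f_{k+1}$ be the pointwise minimum of all plausible rules.
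>
> After epoch $J$, keep its lottery. Stop whenever the horizon is reached.

**Proof of Theorem 3.** As before, we may take $\epsilon=2^{-J}$ with $J\ge1$ and $N(\epsilon)/\epsilon^2\le T$. Then $J$, $\iota$ and $1/\beta$ are at most $C\log T$.

**Part A: Fairness.** From one epoch to the next, the mass on $f_k$ moves to rules above $f_k$, and all other mass stays in place. So the random rules at times $t'\le t$ can be coupled with $\phi_{t'}\le\phi_t$. Under this coupling, $\bar\phi_t(c_t)\ge\bar\phi_{t'}(c_{t'})-\rho(c_t,c_{t'})$. This gives Definition 3.

**Part B: Estimation.** Let $P(z)=\mathcal D(\pi c=z)$ and $v(z,y)=\mathbb E_{\mathcal D}[\mathbb 1\{\pi c=z\}\bar u(y,c)]$. From now on, $V$ is the functional defined by $v$. Let $\theta^*$ maximize $V$ on $\Phi$, and put $R=V(\theta^*)-V$. By Lemma 1, deploying $\phi$ has regret at most $R(\phi)+7\epsilon$ per period.

Fix an epoch and an arm, drop the index $k$, and write $s=p\,Q(z,y)$. By Lemma 1, the bias of $\hat v(z,y)$ is at most $3\epsilon P(z)$. The estimate is an average of i.i.d. terms in $[0,1/s]$ with second moment at most $P(z)/s$. Bernstein's inequality and the binomial lower tail bound show that, with probability at least $1-3e^{-\iota}$,
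$$|\hat v-v|\le3\epsilon P(z)+\sqrt{\frac{2P(z)\iota}{ns}}+\frac\iota{ns}\le4\delta P(z)+\frac{3\iota}{2n\delta s},\qquad P(z)\le2\hat P(z)+\frac{2\iota}n.$$
Together these give $|\hat v-v|\le w$. So this holds for all arms and epochs outside an event of probability at most $1/T$. That event contributes at most $1$ to the regret, and we work on its complement. There, by induction, $\theta^*$ is plausible in every epoch and belongs to every $\mathcal L_k$.

**Part C: Good rules are estimated well.** We prove by induction that
$$\mathbb E_{Q_k}R\le74\delta_k,\qquad W_k\le9\delta_k+\beta R\ \text{ on }\mathcal L_k.\tag{15}$$
On $\mathcal L_k$ we have $|\hat V_{k-1}-V|\le18\delta_k+\beta R$. This is trivial for $k=1$ and follows from (15) for the previous epoch otherwise. The first-order condition for $Q_k$, in the direction of any $\phi\in\mathcal L_k$, then gives
$$\frac{\delta_k}H\sum_z\frac1{Q_k(z,\langle\phi(z)\rangle)}\le\delta_k+\mathbb E_{Q_k}\hat V_{k-1}-\hat V_{k-1}(\phi)\le37\delta_k+2R(\phi)-\tfrac12\mathbb E_{Q_k}R.$$
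Taking $\phi=\theta^*$ proves the first part of (15). For general $\phi$, the choice of $n_k$ gives
$$W_k(\phi)\le8\delta_k+\frac\beta{37}\big(37\delta_k+2R(\phi)\big),$$
which proves the second part.

**Part D: Summing the regret.** A plausible rule maximizes some $V'$ with $|v'-v|\le2w_k$, so it satisfies (14). The floor $f_{k+1}$ is the minimum of $|Z|$ plausible rules, one for each point of $Z$. Lemma 4 and (15) give $R(f_{k+1})\le C\delta_k/\beta$. Also $R(f_1)\le1$.

The regret per period in epoch $k$ is therefore at most
$$7\epsilon+\sum_{i\le k}74\,p_i\delta_i+R(f_k)\le C\big(J\epsilon+\delta_k/\beta\big).$$
The same bound, with $\delta_J=\epsilon$, holds after the last epoch. The total is at most
$$C\Big[(J+1/\beta)\,\epsilon T+\frac{J\iota H}{\beta^2\epsilon}\Big].$$
Since $H\le2N(\epsilon)/\epsilon$, the theorem follows. ∎

## 6. Conclusion

Under Assumption 1, the minimax regret of fairness-in-hindsight is determined by the packing numbers of the population and the information carried by conservative decisions. For concave utilities, when information grows at most proportionally with the decision, honoring all precedents costs only logarithmic factors more than being fair one period at a time. Randomized approvals fall in this regime. With lotteries, learning remains possible even when conservative decisions say nothing about generous ones.

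These are worst-case statements for a known horizon and a stationary environment. On a fixed easy instance, precedents can still be relatively costly. We have not shown that Theorem 3 is optimal for infinite context spaces, or that Algorithm 2 can be run in polynomial time. It also remains open to determine the minimax regret for concave utilities under plain bandit feedback, with a continuum of individuals and no lotteries.
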